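# Reduced Functions and Gradients from Adaptive Solvers without a Contraction Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** The adjoint fixed point iteration of Griewank and Faure yields reduced gradients and doubly accurate reduced function values when every step of the state solver is a contraction. We consider solvers that combine calls to a library of smooth, transposable operators, with scalar coefficients chosen by arbitrary adaptive rules. Their derivatives can diverge while their iterates converge. We show that a contraction can nevertheless be built from the solver. One runs it on a random error, freezes its scalars, and adds a correction of low rank. The reason is that a single Gaussian vector tests all short programs simultaneously, up to a few singular values.

Suppose the state equation is smooth and regular, and the solver converges uniformly near the solution with factor $\rho$ per call. Suppose also that $k$ calls involve $O(k^2)$ coefficients of at most exponential size. Then, in exact arithmetic and with high probability, $K$ forward and $K$ reverse calls give the reduced gradient with error $\rho^{K-\Delta}$ and the reduced function with error $\rho^{2(K-\Delta)}$. The delay $\Delta$ is of order $K^{3/4}$ times a logarithm of the problem size. If the solver uses boundedly many bits and vector operations per call, a correction rank independent of the dimension recovers the rate up to any prescribed tolerance. An example shows that no deterministic method can avoid a cost that grows with the number of decisions the solver takes.

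**Keywords.** adaptive solver, adjoint fixed point iteration, algorithmic differentiation, reduced gradient, deflation, random test vector, R-linear convergence.

## 1 Introduction

A state $z\in\mathbb R^l$ is tied to design parameters $x\in\mathbb R^n$ by a state equation $F(z,x)=0$ with solution $z_*=z_*(x)$. For a scalar response $f$ we want the reduced function and its gradient,

$$\varphi(x)=f(z_*,x),\qquad \varphi'(x)=f_x+\bar w_*F_x,\qquad \bar w_*=-f_zF_z^{-1}.$$

We think of $l$ as too large for $F_z$ to be formed. The point $x$ is fixed and will be omitted. Norms are Euclidean or induced by the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We scale $z$ so that all local hypotheses hold on a ball of radius one.

**Assumption JR: Jacobian Regularity**
For $\|z-z_*\|\le1$ the functions $F$ and $f$ are twice continuously differentiable in $(z,x)$, their first and second derivatives are bounded by $L\ge1$, and $\|F_z^{-1}\|\le\Gamma$ with $\Gamma\ge1$. ■

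### Contractive and Adaptive Solvers

Griewank and Faure [GF02] write the solver with preconditioners $P_j$ and carry an adjoint along with it:

$$z_{j+1}=z_j-P_jF(z_j),\qquad \bar w_{j+1}=\bar w_j-\big[\bar w_jF_z(z_j)+f_z(z_j)\big]P_j. \tag{1}$$

The gradient and the function are estimated by

$$\bar x_j=f_x(z_j)+\bar w_jF_x(z_j),\qquad \sigma_j=f(z_j)+\bar w_jF(z_j), \tag{2}$$

where the correction in $\sigma_j$ is due to Christianson [Chr98]. Their Assumption CP asks that $\|I-P_jF_z(z_*)\|\le\rho_o<1$ for all $j$ in one norm. If the state converges with R-factor $\rho_*\le\rho_o$, they obtain the factor $\rho_o$ for $\bar x_j$ and $\rho_*\rho_o$ for $\sigma_j$.

The situation they have in mind, however, is a legacy code about which little is known except that it converges. They name conjugate gradient type and multi-level methods as cases where their hypotheses are hard to check. Such solvers adapt to the current residual, and then (1) can fail.

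For example, let $F=z-x$ in the plane. For $\nu=1,\dots,32$ let $T_\nu$ be symmetric, with eigenvalue $1/4$ along the line at angle $\nu\pi/32$ and eigenvalue $8$ across it. The solver takes $P_j=I-T_\nu$ for the line closest to the residual. Since $1/16+64(\pi/64)^2<1/4$, every step at least halves the error. But $\det T_\nu=2$, so every product of $j$ of these matrices has norm at least $2^{j/2}$. Started from zero, the adjoints in (1) are therefore unbounded for one of the two coordinate responses. The Jacobians obtained by differentiating the code diverge too, for almost every $x$.

We ask whether convergence of the solver alone suffices to obtain gradients at its own rate, and function values at twice that rate. For a wide class of adaptive solvers the answer is yes, after a set-up phase. We construct from the solver a constant preconditioner that satisfies Assumption CP with almost the solver's own factor, and we use it in (1). The rules by which the solver takes its decisions are never differentiated and need not be continuous.

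### Relation to Earlier Work

The convergence results in [Gil92, GBC+93, Chr94] rest on contractivity. Their extensions to nonsmooth maps [BPV22] and to time-varying updates [MO24] retain a stability hypothesis on the linearized steps. Conjugate gradients is analysed in [Chr18], and erratic or divergent derivatives of BiCGStab and GMRES are reported in [HH24].

For a linear solver that only applies one operator $A$, a sharper result than ours is known. The worst-case GMRES residuals of $A$ and $A^T$ coincide [FLT13], so the adjoint can be computed by GMRES with no set-up. That duality uses the fact that polynomials of degree $k$ in $A$ form a linear space of small dimension. This is lost when several noncommuting operators are combined adaptively, as in flexible or Krylov-accelerated multi-level methods.

The parts of our algorithm are familiar. A GMRES polynomial is reused in [NRT92]. Unstable modes are projected out in [SK93], and for linearized flow solvers in [CG04]. We find these modes with the randomized range finder of [HMT11]. The new point is a proof that only few modes need correction, whatever the solver does. It is a quantitative, nonlinear relative of Amitsur's lemma on locally linearly dependent operators, see [BS99]. Its version for finitely many decisions resembles the data rate theorems of control theory [NE04]. Covering numbers of polynomial images have been used for sketching in [ZK23].

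### Preview of Contents

Section 2 describes the solvers and linearizes a run. Section 3 proves the central inequality, and Section 4 turns it into a contraction. The convergence theorems are in Section 5. Section 6 shows by linear examples which losses are unavoidable, and Section 7 concludes.

## 2 Adaptive Solvers and their Tapes

**Assumption AT: Adaptive Tape**
The solver has a library of $p\ge1$ maps $G_\nu(z,v,\alpha)\in\mathbb R^l$ with a scalar parameter $\alpha$. Started at $z^{\rm in}$ with $v_0=0$, it executes instructions $j=1,\dots,s$ of the three types

$$\text{(a) } v_j=\alpha v_i+\beta v_{i'},\qquad \text{(b) } v_j=F(z^{\rm in}+v_i),\qquad \text{(c) } v_j=G_\nu(z^{\rm in}+v_{i'},v_i,\alpha),$$

with $i,i'<j$, and returns $z^{\rm in}+v_s$. The types, indices and scalars may be chosen in any way. Their record is called the *tape*.

There are matrices $Q_\nu(z,\alpha)$ such that

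$$\|G_\nu(z,v,\alpha)\|\le L\|v\|,\qquad \|G_\nu(z,v,\alpha)-Q_\nu(z',\alpha)v\|\le L\big(\|z-z'\|+\|v\|\big)\|v\| \tag{3}$$

for $z,z'$ within distance one of $z_*$, for $\|v\|\le1$, and for all $\alpha$ that the solver uses. As a function of $\alpha$, each $Q_\nu$ is a matrix polynomial divided by a scalar polynomial, both of degree at most $l$. The denominator does not vanish at the values used. ■

Letting $v\to0$ in (3) gives $\|Q_\nu\|\le L$. Typical library maps are Jacobian products, smoothers, coarse grid corrections and shifted solves $(D(z)+\alpha I)^{-1}v$. Inner products, norms and comparisons only serve to choose scalars, so they do not appear on the tape.

Restarted and flexible Krylov methods, Anderson acceleration, secant updates of a library preconditioner and adaptive multi-level cycles all have this form. A method that rescales each component by its own residual-dependent factor would need about $l$ instructions per step, and our results then say nothing.

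Instructions (b) and (c), and products with $F_z$ or $Q_\nu$, count as *forward calls*. We assume that products of row vectors with these matrices are available too, for instance by the reverse mode applied within one call. They count as *reverse calls*, as do $\bar wF_z+f_z$ and $\bar wF_x+f_x$.

**Assumption LR: Local Rate**
There are $\rho\in(0,1)$, $C_0\ge1$ and $\omega\in\{1,2\}$ with the following property. For every $k\ge1$ and every start with $\|z^{\rm in}-z_*\|\le1$, the solver, when allowed $k$ calls, achieves

$$\|z^{\rm in}+v_s-z_*\|\le\eta\,\|z^{\rm in}-z_*\|,\qquad \eta\equiv C_0\rho^k .$$

It uses at most $s=\lceil C_0k^\omega\rceil$ instructions, and the coefficients in (a) have modulus at most $\Theta=L^k$. ■

Limited memory methods have $\omega=1$ and full memory methods have $\omega=2$. Shorter tapes are padded with copy instructions. The bound $\Theta$ only serves to control nonlinear terms. Bounded coefficients are likewise assumed in the analysis of Anderson acceleration in [TK15].

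### Frozen Tapes

Fix a base point $z^\circ$ and put $A=F_z(z^\circ)$. To *freeze* a tape, keep its scalars and indices. For an input vector $b$, replace (b) by $\tilde v_j=b+A\tilde v_i$ and (c) by $\tilde v_j=Q_\nu(z^\circ,\alpha)\tilde v_i$. The result is linear in $b$, and we write

$$\tilde v_s=-Pb,\qquad T=I-PA .$$

For $b=Ae$ we have $e+\tilde v_s=Te$, so $T$ propagates the error. Applying $P$ takes $k$ forward calls. Applying it to a row vector takes $k$ reverse calls, by running the linear instructions backwards.

**Proposition 1 (Linearization of a Run)**
*Let Assumptions JR, AT and LR hold with $\eta\le1$, and let $\Theta\ge L$ bound the coefficients in (a). Put $M=3\Theta$ and $a=\eta M^{-2s}/3$. If $\|z^\circ-z_*\|\le a^2$ and $\|e\|=a$, then the tape produced from $z^{\rm in}=z^\circ+e$ satisfies $\|Te\|\le2\eta\|e\|$.*

**Proof** Take $b=Ae$. We show by induction that

$$\|v_j\|\le M^ja,\qquad \|v_j-\tilde v_j\|\le M^{2j}a^2 .$$

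Since $3M^sa\le1$, all arguments stay in the balls where the assumptions hold. For type (a) both bounds follow from $2\Theta\le M$.

For type (b) we have $\|v_j\|\le L(a^2+a+M^{j-1}a)\le M^ja$. The difference $v_j-\tilde v_j$ is the sum of $F(z^\circ)$, a Taylor remainder of norm at most $\frac L2\|e+v_i\|^2$, and $A(v_i-\tilde v_i)$. Its norm is at most $(1+2+1)LM^{2j-2}a^2\le M^{2j}a^2$.

For type (c), (3) gives $\|v_j\|\le LM^{j-1}a$ and $\|v_j-\tilde v_j\|\le(3+1)LM^{2j-2}a^2$. This completes the induction.

Finally, Assumption LR gives

$$\|Te\|=\|e+\tilde v_s\|\le\eta(a+a^2)+a^2+M^{2s}a^2\le\eta a+3M^{2s}a^2=2\eta a .\qquad ■$$

## 3 Singular Values of Frozen Tapes

Proposition 1 controls $T$ on a single vector, the one to which the tape was adapted. We now show that if this vector is random, then it controls all but a few singular values. For a matrix $S$ with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, extended by zeros, write

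$$\operatorname{tail}_r(S)=\Big(\sum_{i>r}\varsigma_i^2\Big)^{1/2}.$$

**Theorem 1 (One Test Vector for All Tapes)**
*Fix $A$, the rational matrix functions $Q_\nu(z^\circ,\cdot)$, a length $s$ and $\delta\in(0,1)$. Put*

$$J=\big((p+2)s^2\big)^s,\qquad H=\ln(2J/\delta)+(2s+1)\ln(131\,s\,l^6),\qquad r=\lceil24H\rceil .$$

*Let $g$ be a standard Gaussian vector in $\mathbb R^l$. With probability at least $1-\delta$, the inequality*

$$\operatorname{tail}_r(AT)^2\le24\,\|ATg\|^2 \tag{4}$$

*holds simultaneously for all frozen tapes with $s$ instructions, whatever the size of their scalars.*

Thus $r=O\big(s\ln(2slp)+\ln(1/\delta)\big)$. The proof uses Warren's theorem [War68] in the form of [GJ95, Corollary 2.1]. It states that $m\ge N$ real polynomials of degree at most $D$ in $N$ variables take at most $(8eDm/N)^N$ sign patterns in $\{-1,0,1\}^m$. In particular the bound $(8eDm)^N$ holds for all $m\geq 1$.

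**Proof** There are at most $J$ choices of instruction types, indices and labels $\nu$. For one such choice let $\theta\in\mathbb R^{2s}$ collect the scalars.

Multiply the matrix that maps $b$ to $\tilde v_j$ by the product of the denominators in the first $j$ instructions. By induction on $j$, the result is a polynomial in $\theta$ of degree at most $jl$. Inequality (4) is unchanged when $AT$ is multiplied by a nonzero scalar. So we may replace $AT$ by a matrix polynomial $S(\theta)$ of degree at most $sl$.

*A finite net.* The matrices $S$ are unbounded, so we pass to

$$\Psi=S^TS\,(S^TS+\tau I)^{-1},\qquad \tau>0 .$$

This matrix is symmetric with eigenvalues in $[0,1]$, so its entries lie in $[-1,1]$. By Cramer's rule they have the form $\pi_{ij}/\pi$. Here $\pi=\det(S^TS+\tau I)$ is positive, and $\pi_{ij}$ and $\pi$ are polynomials in $(\theta,\tau)$ of degree at most $2sl^2$.

Consider the polynomials $l^2\pi_{ij}-h\pi$ for all $i,j$ and all integers $|h|\le l^2$. There are at most $3l^4$ of them, so they take at most $(131\,s\,l^6)^{2s+1}$ sign patterns. Choose one representative $\Psi'$ for each pattern that occurs with $\tau>0$, and do so for each of the $J$ choices. This gives at most $\frac\delta2e^H$ representatives, none depending on $g$.

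Every $\Psi$ differs from its representative by at most $l^{-2}$ in each entry. Hence

$$\|\Psi-\Psi'\|\le1/l,\qquad |\operatorname{tr}\Psi-\operatorname{tr}\Psi'|\le1 .$$

*Lower tails.* Let $\psi_i\in[0,1]$ be the eigenvalues of a representative. Since $\ln(1+2\psi)\ge\psi$ on $[0,1]$,

$$\mathbb E\,e^{-g^T\Psi'g}=\prod_i(1+2\psi_i)^{-1/2}\le e^{-\operatorname{tr}\Psi'/2}.$$

By Markov's inequality, $\operatorname{tr}\Psi'\le2g^T\Psi'g+2H$ fails with probability at most $e^{-H}$. So it holds for all representatives with probability at least $1-\delta/2$.

Put $u=\ln(2/\delta)$. From $\mathbb E\,e^{\|g\|^2/4}=2^{l/2}$ we get $\|g\|^2\le2l+4u$ with probability at least $1-\delta/2$. Suppose both events occur. Using $H\ge u+1$ and $\Psi\preceq S^TS/\tau$, we find for every tape and every $\tau>0$

$$\sum_i\frac{\varsigma_i^2}{\varsigma_i^2+\tau}=\operatorname{tr}\Psi\le2g^T\Psi g+2(2+4u)+2H+1\le\frac{2\|Sg\|^2}{\tau}+10H .$$

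*Choice of $\tau$.* If $Sg=0$, letting $\tau\to0$ shows that $S$ has rank at most $10H$, and (4) holds. Otherwise take $\tau=\|Sg\|^2/H$, so that the sum is at most $12H$.

Each term with $\varsigma_i^2\ge\tau$ is at least $1/2$, so there are at most $24H$ such terms. Every other term is at least $\varsigma_i^2/(2\tau)$. The remaining $\varsigma_i^2$ therefore add up to at most $24H\tau=24\|Sg\|^2$. ■

When only finitely many tapes can occur, rank can be traded against accuracy.

**Proposition 2 (Finitely Many Tapes)**
*Fix a list of $J$ frozen tapes, scalars included, and an integer $r\ge1$. With probability at least $1-\delta$, every tape in the list satisfies*

$$\operatorname{tail}_r(AT)\le\sqrt l\,(J/\delta)^{1/r}\,\|ATg\| .$$

**Proof** We may assume $\varsigma_r(AT)>0$. Then $\|ATg\|\ge\varsigma_r\|g'\|$, where $g'$ is the component of $g$ along the first $r$ right singular vectors. The unit ball of $\mathbb R^r$ has volume at most $(2\pi)^{r/2}$, so $\mathbb P(\|g'\|\le t)\le t^r$. Take $t=(\delta/J)^{1/r}$, sum over the list, and use $\operatorname{tail}_r\le\sqrt l\,\varsigma_r$. ■

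## 4 Contractions from Frozen Tapes

The large singular values are removed by a coarse space correction. For $r\ge2$ draw an $l\times(2r+1)$ standard Gaussian matrix $\Omega$, independent of everything before, and put

$$W=T\Omega,\qquad Z=W(AW)^+,\qquad \hat P=P+Z(I-AP), \tag{5}$$

where $^+$ denotes the pseudoinverse. Forming $W$ and $AW$ takes $(2r+1)(k+2)$ forward calls, and the columns can be computed in parallel.

Afterwards, applying $\hat P$ from either side takes $k+1$ calls and $O(r)$ vector operations in addition to those on the tape. The correction is stored in $O(r)$ vectors. Neither $P$ nor $PA$ has to be invertible.

**Theorem 2 (Contraction from One Run)**
*In the setting of Theorem 1, let the tape depend on $g$ in any way, and define $\hat P$ by (5) with the $r$ of that theorem. With probability at least $1-2\delta$,*

$$\|A(I-\hat PA)\|_F\le\frac7\delta\,\|ATg\| .$$

**Proof** We have $I-\hat PA=(I-ZA)T$. Moreover $AZ$ is the orthogonal projector $\Pi$ onto the range of $AT\Omega$. Hence $A(I-\hat PA)=(I-\Pi)AT$.

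By [HMT11, Theorem 10.5], for a fixed matrix $S$ and a Gaussian $\Omega$ with $r+r'\le l$ columns, where $r,r'\ge2$, the projector onto the range of $S\Omega$ satisfies

$$\mathbb E\|(I-\Pi)S\|_F\le\Big(1+\frac r{r'-1}\Big)^{1/2}\operatorname{tail}_r(S).$$

If there are more than $l$ columns, the left side is zero. Condition on the tape and take $r'=r+1$. Markov's inequality gives, with probability at least $1-\delta$,

$$\|A(I-\hat PA)\|_F\le\sqrt2\,\operatorname{tail}_r(AT)/\delta . \tag{6}$$

Combine this with (4) and $\sqrt{48}<7$. ■

For a linear state equation with a linear library, $ATg$ is the residual that the solver leaves when started with error $g$. The left side is the root mean square residual that the stationary iteration with $\hat P$ leaves from a fresh Gaussian error. The two are compared with a constant that is independent of the dimension, and no convergence hypothesis has been used.

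The complete method is listed in Table 1.

**Table 1: Adjoint Iteration with a Frozen Tape**

| Step | Action |
|---|---|
| 0 | Choose $k$ and $r$, and let $a$ be as in Proposition 1. |
| 1 | From a start with error at most one, run the solver for the least number $k_0$ of calls with $C_0\rho^{k_0}\le a^2$. Call the result $z^\circ$. |
| 2 | Draw $g$. Restart the solver at $z^\circ+a\,g/\lVert g\rVert$ for $k$ calls and record the tape. |
| 3 | Freeze the tape at $z^\circ$ and form $\hat P$ by (5). |
| 4 | Run (1) with $P_j\equiv\hat P$ from $z_0=z^\circ$ and $\bar w_0=0$. Return (2). |

## 5 Adjoint Recurrences and their Convergence

We first bound the errors in Step 4 with constants that do not involve $l$.

**Proposition 3 (Errors of the Adjoint Iteration)**
*Let Assumption JR hold and put $d=\|z^\circ-z_*\|$. Suppose $\|I-\hat PA\|\le\mu/2$ and $8L\Gamma d\le\mu\le1/2$. Then $\|I-\hat PF_z(z)\|\le\mu$ for $\|z-z_*\|\le d$. With $E_j=3(j+1)L^3\Gamma^2\mu^j$, the iterates of Step 4 satisfy*

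$$\|z_j-z_*\|,\ \ \|\bar w_j-\bar w_*\|,\ \ \|\bar x_j-\varphi'\|\ \le E_j,\qquad |\sigma_j-\varphi|\le E_j^2 .$$

**Proof** We have $\|\hat PA\|\le2$ and $\|\hat P\|\le2\Gamma$. For $\|z-z_*\|\le d$ also $\|F_z(z)-A\|\le2Ld$. This gives the first claim, and the mean value theorem gives $\|z_j-z_*\|\le\mu^jd$.

Put $u_j=(\bar w_j-\bar w_*)A$. By (1),

$$u_{j+1}=u_j(I-\hat PA)-u_jA^{-1}\big(F_z(z_j)-A\big)\hat PA-\big[\bar w_*F_z(z_j)+f_z(z_j)\big]\hat PA .$$

Since $\|\bar w_*\|\le L\Gamma$, the function $f+\bar w_*F$ has second derivatives bounded by $2L^2\Gamma$. Its $z$-gradient vanishes at $z_*$. So the square bracket has norm at most $2L^2\Gamma\mu^jd\le L\mu^{j+1}/4$, and

$$\|u_{j+1}\|\le\mu\|u_j\|+L\mu^{j+1}/2,\qquad \|u_0\|\le L^2\Gamma .$$

Consequently $\|\bar w_j-\bar w_*\|\le(j+1)L^2\Gamma^2\mu^j$. The gradient error is at most $L\|\bar w_j-\bar w_*\|+2L^2\Gamma\mu^j\le E_j$. Finally,

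$$\sigma_j-\varphi=(f+\bar w_*F)(z_j)-(f+\bar w_*F)(z_*)+(\bar w_j-\bar w_*)F(z_j)$$

has modulus at most $L^2\Gamma\mu^{2j}+(j+1)L^3\Gamma^2\mu^{2j}\le E_j^2$. ■

The first claim includes Assumption CP. Under their additional smoothness hypotheses, the results of [GF02] on tangents, second order adjoints and corrected partial derivatives therefore apply to $\hat P$ as well.

**Theorem 3 (Gradients at the Rate of the Solver)**
*Let Assumptions JR, AT and LR hold with known constants, and let $0<\delta<1/3$. There is a constant $C$, depending only on $\rho$ and $C_0$, with the following property. Put*

$$\lambda=\ln(KlpL\Gamma/\delta),\qquad \Delta=C\lambda\,K^{(\omega+1)/(\omega+2)},$$

*and suppose $K\ge\Delta$. Run Table 1 with $k=\lceil K^{1/(\omega+2)}\rceil$ and the $r$ of Theorem 1, for as many steps as $K$ forward and $K$ reverse calls allow. With probability at least $1-3\delta$, the result satisfies*

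$$\|z_j-z_*\|,\ \ \|\bar w_j-\bar w_*\|,\ \ \|\bar x_j-\varphi'\|\ \le\rho^{K-\Delta},\qquad |\sigma_j-\varphi|\le\rho^{2(K-\Delta)} . \tag{7}$$

**Proof** Let $c$ denote constants that depend only on $\rho$ and $C_0$. Put $R=K^{(\omega+1)/(\omega+2)}$, so that $sk\le cR$ and $K/k\le R$. Define

$$\mu=28\,L\Gamma\sqrt l\,\delta^{-3/2}\eta\le e^{c\lambda}\rho^k .$$

The condition $K\ge\Delta$ implies $k\ge C\lambda$. For large $C$ we therefore have $\eta\le\mu\le1/2$.

Condition on $z^\circ$, which is independent of $g$. Proposition 1 gives $\|ATg\|\le2L\eta\|g\|$. Also $\|g\|^2\le l/\delta$ with probability at least $1-\delta$. By Theorem 2,$$\|I-\hat PA\|\le7\Gamma\|ATg\|/\delta\le\mu/2$$

with probability at least $1-3\delta$. Since $d\le a^2\le\eta$, we have $8L\Gamma d\le\mu$, and Proposition 3 applies.

It remains to count calls. From $a=\eta(3L^k)^{-2s}/3$ we get $k_0\le c\lambda sk$. Moreover $r\le c\lambda s$. So Steps 1 to 3 take

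$$K_0=k_0+k+(2r+1)(k+2)\le c\lambda R$$

calls, which is less than $K$ for large $C$. Each pass through (1) takes $k+2$ calls of either kind, and (2) takes one more. Hence $j=\lfloor(K-K_0-1)/(k+2)\rfloor$ passes are possible.

We have $j\le R$ and $jk\ge K-c\lambda R$. Therefore

$$E_j\le e^{c\lambda(j+1)}\rho^{jk}\le\rho^{K-c\lambda R},$$

and (7) follows for large $C$. ■

For fixed $l$ and $K\to\infty$ one could simply form the Jacobian. The content of the theorem is that $\Delta/K$ is already small when $K$ is a large multiple of $\lambda^{\omega+2}$, which is polylogarithmic in the dimension.

### Solvers with a Bounded Rate of Decisions

Consider a limited memory solver with a fixed library, whose coefficients are rounded to a fixed word length. It can produce only exponentially many tapes with $k$ calls. In that case the number of modes that need correction is bounded.

**Theorem 4 (Correction of Bounded Rank)**
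*In the setting of Theorem 3 let $\omega=1$, and let the coefficients in (a) be bounded by $\Theta=L$. Suppose that for each $k$ at most $e^{\gamma k}$ different tapes with $k$ calls can occur, scalars included. For $0<\varepsilon<1$ put*

$$r=\max\Big\{2,\ \Big\lceil\frac{2\gamma}{\varepsilon\ln(1/\rho)}\Big\rceil\Big\}.$$

*Then Table 1 with this $r$ and a suitable $k=O(\ln(2l))$ achieves (7) with*

$$\Delta=\varepsilon K+C\ln(2l)$$

*for all $K\ge C\ln(2l)$, with probability at least $1-3\delta$. The constants depend only on $\rho,C_0,\gamma,\varepsilon,\delta,L$ and $\Gamma$.*

**Proof** Let $c$ denote constants that depend on the listed quantities. By the choice of $r$ we have $e^{\gamma k/r}\le\rho^{-\varepsilon k/2}$. Combine Propositions 1 and 2 with (6) and $\|g\|^2\le l/\delta$. With probability at least $1-3\delta$, this gives

$$\|I-\hat PA\|\le\mu/2,\qquad \mu=c\,l\,\rho^{(1-\varepsilon/2)k},$$

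where we take $c$ so large that $\mu\ge8L\Gamma\eta$.

Choose $k=O(\ln(2l))$ such that $\mu\le1/2$ and $\mu\le\rho^{(1-3\varepsilon/4)(k+2)}$. Then $\eta\le1$, and Proposition 3 applies.

Now $\ln(1/a)\le ck$ and $r\le c$, so Steps 1 to 3 take at most $ck$ calls. The number of passes therefore satisfies $j(k+2)\ge K-ck$. Since $(j+1)\rho^{\varepsilon j/4}$ is bounded,

$$E_j\le c\,\rho^{(1-\varepsilon)(k+2)j}\le\rho^{(1-\varepsilon)K-C\ln(2l)} .\qquad ■$$

## 6 Limits Visible in the Linear Case

The rank in Theorem 1 is optimal up to the logarithmic factor. Also, the contraction factor of a corrected tape must lose a power of $l$.

**Proposition 4 (Rank and Dimension Factor)**
*There are libraries for $A=I$ with the following properties.*

*(i) For $2\le q\le l$ and almost every $g$, some tape with $2q+2$ instructions has $Tg=0$ and $\varsigma_{q-1}(T)\ge1$.*

*(ii) For $l=2^mq$, a solver with $3m$ instructions reduces every error by the factor $\sqrt{q/l}$. Yet for each of its tapes, every $\hat P$ with $\operatorname{rank}(\hat P-P)<q$ has $\|I-\hat PA\|\ge1$.*

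**Proof** (i) Let $e_\nu$ be the coordinate vectors. Take $Q_\nu=e_\nu e_1^T$ for $1\le\nu\le q$, and let $Q_0$ project onto the last $l-q$ coordinates. The tape computes $P=Q_0+\sum_\nu(g_\nu/g_1)Q_\nu$. Then $Tg=0$, and $Te_\nu=e_\nu$ for $2\le\nu\le q$.

(ii) Divide the coordinates into groups of size $q$, labelled by the binary words of length $m$. In step $i$ the solver splits the residual according to the $i$-th letter and removes the larger part with a coordinate projector. Each step at least halves the squared error. The resulting $T$ is an orthogonal projector of rank $q$. A perturbation of smaller rank vanishes on some nonzero vector in its range. ■

A set-up cost is not an artifact of freezing. For adaptive solvers, the cost of a gradient cannot be bounded by a universal multiple of the cost of a solve.

**Proposition 5 (A Set-up Cost Is Necessary)**
*Let $q\ge1$ and $l=3q+3$. Consider the problems $F=Az-x$, $f=c^Tz$, with a fixed unit vector $c$, $\|A\|\le2$ and $\|A^{-1}\|\le l$. Each can be given a library of $p\le(3l^3)^l$ matrices such that:*

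*(i) one fixed solver reduces every error by the factor $2/l^2$ with two calls;*

*(ii) every deterministic method with at most $q$ forward or reverse calls has a relative gradient error of at least $1/\sqrt2$ on one of these problems.*

**Proof** Let $u_1,\dots,u_p$ be a fixed $l^{-3}$-net of the unit sphere, and put $Q_\nu=A^{-1}u_\nu u_\nu^T$. The solver evaluates the residual $b$, picks the $u_\nu$ closest to $b/\|b\|$, and subtracts $Q_\nu b$ from the state. The new residual $b-u_\nu u_\nu^Tb$ has norm at most $l^{-3}\|b\|$. This proves (i).

For (ii) we use a resisting oracle in the manner of [NY83]. For orthonormal vectors $e_1=c,e_2,\dots,e_{2q+2}$ put

$$B=\sum_{i=1}^{2q+1}e_ie_{i+1}^T,\qquad A=I-B .$$

Then $A^{-1}=\sum_{i=0}^{2q+1}B^i$, so $A$ belongs to the class. The reduced gradient is $c^TA^{-1}=\sum_ie_i^T$.

The answer to the $j$-th call is determined by $Ay_j$, $A^Ty_j$ or $A^{-1}y_j$ for one vector $y_j$ that the method selects. For a call to $Q_\nu$ in either direction we take $y_j=u_\nu$. After seeing $y_j$, choose $e_{j+1}$ orthogonal to $e_1,\dots,e_j$ and $y_1,\dots,y_j$. All later $e_i$ are also orthogonal to $y_j$, so the three possible answers depend only on $e_1,\dots,e_{j+1}$.

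After $q$ calls the method returns a vector $w$. Choose the remaining $q+1$ vectors $e_i$ orthogonal to $w$, to all $y_j$ and to the earlier $e_i$. This is possible because $l=3q+3$. The squared error is then at least $q+1$, while the gradient has squared norm $2q+2$. ■

Appending an identity block to $A$ and to all $Q_\nu$ makes the dimension as large as desired without changing either count. In the notation of Theorem 4 this solver has $\gamma/\ln(1/\rho)=O(q)$. So every deterministic method needs at least a fixed multiple of $\gamma/\ln(1/\rho)$ calls, the same ratio that fixes the rank in Theorem 4.

## 7 Summary and Conclusion

For solvers that adapt through scalar decisions, uniform local convergence can replace the contraction hypothesis in the computation of reduced gradients. One run on a random error supplies a linear iteration that is nearly as good as the solver outside a subspace of small dimension. After that subspace is corrected, the adjoint iteration converges at the solver's rate and the corrected function value at twice that rate, up to the delays in Theorems 3 and 4.

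We do not know whether the exponents in the delay are optimal. In particular, our set-up costs the rank times the tape length, whereas Proposition 5 only shows that the first factor is necessary. The analysis assumes exact arithmetic. The perturbation size in Proposition 1 is a worst-case choice, far too small for floating point use. When the solver can be run directly on the linearized equation, Theorem 2 applies without it. No numerical experiments are reported here.
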